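# QUANTUM STOCHASTIC APPROXIMATION FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The point $\theta$ at which a function $f$ on $R^k$ is least is to be located from observations that may be made in quantum superposition (phase queries, see 2.3). The functions are of the kind studied by Fabian (1969), but with known constants and with derivative bounds valid in the whole space (see 2.1, with $\gamma=1$). We show that the best speed attainable with $t$ observations is

(1) $$\sup_f E\|X-\theta\|^2\asymp k^2t^{-2}\min(k,\log t)\log^2t\qquad\text{for } t\ge Ck^4,$$

with constants depending neither on $k$ nor on $t$.

The main step concerns the gradient of a bounded function with Gevrey bounds of any index $\gamma\ge0$. All its coordinates can be estimated within a small $\epsilon$ from $k^{1/2}\epsilon^{-1}$ observations, times a logarithmic factor whose exact order is found for $\epsilon\le1/k$. For $\frac12<\gamma\le1$ this closes the gap between the powers $k^{1/2}$ and $k^\gamma$ in the lower and upper bounds of Cornelissen (2019).

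**2. The result.** Coordinates are written as superscripts, and $\partial_j$ is differentiation in the $j$th coordinate. The gradient and Hessian of $f$ are $D$ and $H$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\infty$ for the supremum norm. Numbers $\gamma\ge0$, $r>0$, $K_2>0$ and $0<K_0<K_3$ are fixed throughout. The letter $C$ denotes positive constants that depend only on these numbers.

2.1. *Functions considered.* All functions are infinitely differentiable on $R^k$. The smoothness condition is

(1) $$\|\partial_j^sf\|_\infty\le K_2(s!)^\gamma r^s,\qquad j=1,\dots,k.$$

The class $\mathcal G$ consists of the functions that satisfy (1) for all $s\ge0$. The class $\mathcal C$ consists of those that satisfy (1) for all $s\ge3$ and have a point $\theta$ with $\|\theta\|\le1$ such that, for all $x$,

(2) $$D(\theta)=0,\qquad (x-\theta)'D(x)\ge K_0\|x-\theta\|^2,\qquad\|H(x)\|\le K_3.$$

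2.2. *Remark.* Fabian (1969) has $\gamma=1$. He bounds the Euclidean norm of the vector of the $\partial_j^sf$, and does so only near $\theta$. As in his paper, no bound on higher mixed derivatives is assumed here. The Gevrey classes of Cornelissen (2019) impose the bound in (2.1.1) on all derivatives of order $s$, so they are contained in $\mathcal G$. Our lower bounds for $\mathcal G$ hold for these smaller classes too.

2.3. *Procedures considered.* A procedure acts on a Hilbert space with a distinguished orthonormal basis. Each basis vector carries a point $x\in R^k$ and a number $\tau\in[-1,1]$. An *observation* is the unitary map $O_f$ that multiplies each basis vector by $\exp(\mathrm i\tau f(x))$. Controlled, inverse and fractional phase queries thus count as one observation each.

A procedure starts from a fixed unit vector and makes $t$ observations, interlaced with unitary maps that do not depend on $f$. It ends with a measurement taking values in $R^k$. Intermediate measurements can be deferred to the end in the usual way. The procedures constructed below need only finite-dimensional spaces.

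Let $T_1(k,\epsilon)$ be the least $t$ for which some procedure returns a $Y$ with
$$P\{\|Y-D(0)\|_\infty\le\epsilon\}\ge\tfrac23\quad\text{for all }f\in\mathcal G.$$
Let $T_2(k,\epsilon)$ be the least $t$ for which some procedure returns an $X$ with
$$E\|X-\theta\|^2\le\epsilon^2\quad\text{for all }f\in\mathcal C.$$

2.4. *Remark.* One observation, measured at once, can be made to give a random sign with mean $\sin f(x)$, which is an ordinary noisy observation. Conversely, suppose that a simulation producing a Bernoulli variable with mean $f(x)$ can be run coherently and in reverse. Then it yields $O_f$ with logarithmic overhead (Gilyén, Arunachalam and Wiebe (2019)). Our statements on exact logarithmic factors refer to the model in 2.3.

2.5. *The choice of design.* We describe an estimate of $g=D(x)$ with accuracy $\delta\le1$, given a number $G\ge\|g\|_\infty+1$. With the constant $C_1$ of 3.1, put

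(1) $$R=64k^{1/2}/\delta,\qquad\Lambda=C_1(3s)^\gamma,\qquad c=\frac{s}{15\Lambda R\min(k,s)^{1/2}},$$

where $s=2m+1\ge3$ is the least odd integer for which $e^s\ge600\Lambda R$.

We use the design of Fabian (1968):
$$u_i=\cos\frac{(m-i)\pi}{2m-1},\qquad v_i=\frac{(-1)^{i-1}}{(2m-1)u_i^2},\qquad i=1,\dots,m,$$
except that $v_m$ is halved. By Theorem 5.1 of that paper (see also Fabian (1969), 2.3–2.5), the sum $\sum_iv_iu_i^{2j-1}$ is $\frac12$ for $j=1$ and $0$ for $j=2,\dots,m$, and $\sum_iu_i^{-2}=2m(m-1)+1$. Since $0<u_i\le 1$, we have

(2) $$\sum_i|v_i|=m-\tfrac12,\qquad\sum_i|v_i|u_i^s\le1.$$

The design is applied along a variable direction $z$:

(3) $$M(z)=c^{-1}\sum_{i=1}^mv_i\,[f(x+cu_iz)-f(x-cu_iz)].$$

On $[-G,G)$ let $W(y)=(2/\delta)^{1/2}\cos(\pi y/\delta)$ for $|y|\le\delta/2$, and $W(y)=0$ otherwise. Let $z$ range over the lattice $(\pi/G)Z^k$. Let $\mathcal F$ be the unitary map that sends the basis vector $|z\rangle$ to the function $(2G)^{-k/2}e^{-\mathrm iz'y}$ in $L^2([-G,G)^k)$. Define $\Psi$ by
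$$\mathcal F\sum_z\Psi(z)|z\rangle=\prod_jW(y^{(j)}).$$

One *run* has three steps.

(i) Prepare the unit vector proportional to $\sum_{\|z\|\le R}\Psi(z)|z\rangle$.

(ii) Multiply each $|z\rangle$ by $e^{\mathrm iM(z)}$, spending $\lceil|v_i|/c\rceil$ observations on each of the two terms with weight $v_i$.

(iii) Measure $y$ in the representation $\mathcal F$, recording each coordinate only to the nearest multiple of $\delta$.

The run *succeeds* if every recorded coordinate is within $\delta$ of the corresponding coordinate of $g$.

2.6. *The approximating sequence.* For $f\in\mathcal C$ put
$$a=K_0/K_3^2,\qquad q_0=(1-K_0^2/K_3^2)^{1/2},\qquad q=(1+q_0)/2,\qquad b=\min\{1,(q-q_0)/a\}.$$
Given the number $N$ of stages, let

(1) $$X_0=0,\qquad X_{n+1}=X_n-aY_n,\qquad n=0,\dots,N-1.$$

Here $Y_n$ is the coordinatewise median of $2(N-n)-1$ runs at $X_n$ with accuracy $\delta_n=bq^nk^{-1/2}$. The median is replaced by $0$ if its norm exceeds $(K_3+1)q^n$. This makes $\|X_n\|\le C$, so one constant $G$ serves at all stages.

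2.7. *Theorem. Put $L=\log(2k/\epsilon)$ and $\ell(k,\epsilon)=L^\gamma\min(k,L)^{1/2}$. There are positive $C$ and $\epsilon_0$, depending only on $\gamma,r,K_0,K_2,K_3$, such that for all $k\ge1$ and $0<\epsilon\le\epsilon_0$,*

(1) $$C^{-1}k^{1/2}\epsilon^{-1}\log^\gamma(1/\epsilon)\le T_1(k,\epsilon)\le Ck^{1/2}\epsilon^{-1}\ell(k,\epsilon),$$

(2) $$C^{-1}k\epsilon^{-1}\log^\gamma(1/\epsilon)\le T_2(k,\epsilon)\le Ck\epsilon^{-1}\ell(k,\epsilon).$$

*The upper bounds are achieved by 2.5 and 2.6. They are of the exact order in the following ranges:*

(3) $$T_1(k,\epsilon)\ge C^{-1}k^{1/2}\epsilon^{-1}\ell(k,\epsilon)\qquad\text{if also }\epsilon\le k^{-1},$$

(4) $$T_2(k,\epsilon)\ge C^{-1}k\epsilon^{-1}\ell(k,\epsilon)\qquad\text{if also }\epsilon\le k^{-2}.$$

2.8. *Remark.* Reading a gradient from a Fourier transform is due to Jordan (2005). Gilyén, Arunachalam and Wiebe (2019) combined this with central differences of high order. Up to logarithms they obtained $k^{1/2}/\epsilon$ for $\gamma\le\frac12$, together with a lower bound of that order. Cornelissen (2019) obtained $k^\gamma/\epsilon$, up to logarithms, for $\frac12<\gamma\le1$, while the lower bound remained $k^{1/2}/\epsilon$. These are the best earlier bounds known to us. For analytic functions ($\gamma=1$) they give no saving in $k$ over treating the coordinates one at a time. Relation (2.7.1) shows that $k^{1/2}$ is the right power for every $\gamma$, including the non-analytic classes with $\gamma>1$.

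Zhang and Shao (2024) treat analytic functions but observe them at complex points. Quantum sampling in simulation optimization is studied by Cao, Hu, Hu and Wang (2026). With ordinary observations and finite smoothness in operator norm, the cost of minimization is proportional to $k^2$ (Zhang et al. (2026), Loginov et al. (2026)).

2.9. *Remark.* There are two new steps. The first is 3.2: a Taylor remainder in a random direction benefits from cancellation of the random signs, although it is evaluated at a point that depends on those signs. The second is 3.6, where a random nuisance function forces the factor $\min(k,L)^{1/2}$. In particular, $T_1(k,\epsilon)$ is of the order of $kT_1(1,\epsilon)$ when $\epsilon\le\min(\epsilon_0,e^{-k})$, so the saving in $k$ disappears at very high accuracy.

The other ingredients are borrowed. The argument in 3.1 is Bernstein's method for separately smooth functions, with the constants tracked. Decreasing numbers of repetitions, as in 2.6, are used in phase estimation by Higgins et al. (2009). The functions in 3.5 with $w=0$ are Cornelissen's. Lemma 3.6 combines Riesz products with an analytic form of the polynomial method of Beals et al. (2001).

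We do not determine the exact logarithmic factor outside the ranges in (2.7.3) and (2.7.4), and we do not count operations other than observations.

**3. Proof.** The upper bounds are proved in 3.1–3.4 and the lower bounds in 3.5–3.7. Throughout, $\xi$ is uniformly distributed on $\{-1,1\}^k$.

3.1. *Preliminaries.* We first show that there is a constant $C_1\ge1$, independent of $k$, such that

(1) $$\|\partial^\alpha f\|_\infty\le(C_1n^\gamma)^n$$

for every $f\in\mathcal G\cup\mathcal C$ and every partial derivative $\partial^\alpha$ of order $n\ge3$.

Fix a Schwartz function $\chi$ on $R$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $V_\lambda$ be convolution with $\lambda\chi(\lambda\,\cdot)$. Its norm on bounded functions is at most $C$. All convolutions below are defined, because $f$ and its pure derivatives grow at most quadratically.

The operator $I-V_\lambda$ is differentiation followed by convolution with the kernel $1_{\{y>0\}}-\int_{-\infty}^{\lambda y}\chi$. This kernel decreases rapidly and has $L^1$ norm $C/\lambda$. Since $(I-V_\lambda)V_{\lambda/2}=0$, we also have
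$$I-V_\lambda=(I-V_\lambda)(I-V_{\lambda/2})^{n+1}.$$
Put $\lambda_0=n^\gamma$. If $V_\lambda$ acts in the $j$th coordinate, (2.1.1) gives
$$\|(I-V_\lambda)f\|_\infty\le C(C/\lambda)^{n+1}\|\partial_j^{n+1}f\|_\infty\le C^n(\lambda_0/\lambda)^{n+1}.$$

Let $U_\lambda$ be the product of the operators $V_\lambda$ over the coordinates occurring in $\partial^\alpha$. There are at most $n$ of them, so telescoping gives $\|f-U_\lambda f\|_\infty\le C^n(\lambda_0/\lambda)^{n+1}$. Hence
$$f=U_{\lambda_0}f+\sum_{i\ge0}f_i,\qquad f_i=(U_{2^{i+1}\lambda_0}-U_{2^i\lambda_0})f,\qquad\|f_i\|_\infty\le C^n2^{-i(n+1)}.$$

Bernstein's inequality states that $\|\varphi'\|_\infty\le\lambda\|\varphi\|_\infty$ if $\varphi$ is bounded with spectrum in $[-\lambda,\lambda]$. Applying it $n$ times gives
$$\|\partial^\alpha f_i\|_\infty\le(2^{i+2}\lambda_0)^n\|f_i\|_\infty\le(C\lambda_0)^n2^{-i}.$$
It also gives $\|\partial^\alpha U_{\lambda_0}f\|_\infty\le(C\lambda_0)^n$. For $f\in\mathcal G$ this uses $\|f\|_\infty\le K_2$. For $f\in\mathcal C$, first move two of the derivatives onto $f$ and use $\|H\|\le K_3$. Summation proves (1).

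In particular, with $s$ and $\Lambda$ as in 2.5, every derivative of order $n\in[s,3s]$ is bounded by $\Lambda^n$.

3.2. *Derivatives in a random direction.* Let $z^{(j)}=d_j\xi^{(j)}$, where the $d_j\ge0$ are fixed and $\sum d_j^2\le R^2$. Put $\varphi(y)=f(x+yz)$. We claim that for every real $y$,

(1) $$[E\,\varphi^{(s)}(y)^2]^{1/2}\le\Big[\Lambda R\min\big\{k^{1/2},\ (2s)^{1/2}+2\Lambda R|y|\big\}\Big]^s.$$

The first alternative follows from $|\varphi^{(s)}|\le(\Lambda\sum d_j)^s$.

For the second, expand the square as a sum over sequences $I=(j_1,\dots,j_{2s})$:
$$\varphi^{(s)}(y)^2=\sum_Id_{j_1}\cdots d_{j_{2s}}\,F_I(x+yz)\prod_{j\in J(I)}\xi^{(j)}.$$
Here $F_I=(\partial_{j_1}\cdots\partial_{j_s}f)(\partial_{j_{s+1}}\cdots\partial_{j_{2s}}f)$, and $J(I)$ is the set of indices that occur in $I$ an odd number of times.

Multiplying a function of $x+yz$ by $\xi^{(j)}$ and averaging over this sign gives half a central difference. This equals $yd_j$ times an average of the $j$th partial derivative over a segment. Do this for every $j\in J=J(I)$. By Leibniz's rule, $(\prod_{j\in J}\partial_j)F_I$ is a sum of $2^{|J|}$ products of two derivatives of $f$. Their orders lie in $[s,3s]$ and add up to $2s+|J|$. With $b_j=2\Lambda|y|d_j$ we therefore have

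(2) $$\Big|E\,F_I(x+yz)\prod_{j\in J}\xi^{(j)}\Big|\le\Lambda^{2s}\prod_{j\in J}b_j.$$

By the binomial theorem, $E(\xi^{(j)}+b_j)^n$ is at least $1$ for even $n$ and at least $b_j$ for odd $n$. By independence, the product on the right of (2) is thus at most $E\prod_{i=1}^{2s}(\xi^{(j_i)}+b_{j_i})$. Summing over $I$ gives
$$E\,\varphi^{(s)}(y)^2\le\Lambda^{2s}E\Big(\sum_jd_j\xi^{(j)}+\sum_jd_jb_j\Big)^{2s}.$$
By Khintchine's inequality the first sum has $L^{2s}$ norm at most $(2s)^{1/2}R$. The second sum is at most $2\Lambda|y|R^2$. This proves (1).

3.3. *Properties of one run.* Let $z$ be as in 3.2. The formula (2.5.3) returns $\varphi'(0)=g'z$ exactly when $\varphi$ is a polynomial of degree less than $s$. Taylor's formula with integral remainder, Minkowski's inequality and (2.5.2) therefore give
$$[E(M(z)-g'z)^2]^{1/2}\le\frac{2c^{s-1}}{s!}\sup_{|y|\le c}[E\,\varphi^{(s)}(y)^2]^{1/2}.$$
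Considering $k\le s$ and $k>s$ separately, we see from (2.5.1) that
$$c\Lambda R\min\{k^{1/2},(2s)^{1/2}+2\Lambda Rc\}\le2s/15.$$
Since $s!\ge(s/e)^s$ and $2e^2<15$, relation (3.2.1) yields

(1) $$[E(M(z)-g'z)^2]^{1/2}\le2c^{-1}e^{-s}\le30\Lambda Re^{-s}\le1/20.$$

Now let $z$ have probabilities proportional to $|\Psi(z)|^2$ on $\|z\|\le R$. Since $W$ is even, this distribution is invariant under changes of sign of the coordinates. Conditioning on their absolute values shows that (1) holds for it as well.

Compare the state after step (ii) with the ideal state $\sum_z\Psi(z)e^{\mathrm ig'z}|z\rangle$, where the sum extends over the whole lattice. Parseval's identity gives
$$\sum_z\|z\|^2|\Psi(z)|^2=k\int W'(y)^2\,dy=k\pi^2/\delta^2.$$
The mass outside $\|z\|\le R$ is thus at most $(\pi/64)^2$. Truncating and renormalizing moves the ideal state by at most $2^{1/2}\pi/64<0.07$. By (1), replacing $g'z$ by $M(z)$ moves it by at most a further $0.05$. The two states are therefore within $1/8$ of each other.

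The image of the ideal state under $\mathcal F$ is $\prod_jW(y^{(j)}-g^{(j)})$, which vanishes unless $\|y-g\|_\infty\le\delta/2$. Rounding adds at most $\delta/2$. Hence

(2) $$P\{\text{the run fails}\}\le1/64.$$

By (2.5.2) a run makes at most $s/c+s$ observations. Since $s\le C\log(2k/\delta)$, this number is

(3) $$15\Lambda R\min(k,s)^{1/2}+s\le Ck^{1/2}\delta^{-1}\ell(k,\delta).$$

Taking $x=0$, $\delta=\epsilon$ and $G=K_2r+1$ proves the upper bound in (2.7.1).

3.4. *Properties of the $X_n$.* Call stage $n$ successful if a majority of its runs succeed. By (3.3.2), it fails with probability at most $4^{N-n}64^{-(N-n)}=16^{-(N-n)}$.

Condition (2.1.2) gives $\|x-aD(x)-\theta\|\le q_0\|x-\theta\|$. Suppose that $\|X_n-\theta\|\le q^n$ and that stage $n$ succeeds. Then the median is within $bq^n$ of $D(X_n)$ in the Euclidean norm, so it is not replaced by $0$. Consequently
$$\|X_{n+1}-\theta\|\le(q_0+ab)q^n\le q^{n+1}.$$
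If the first failure occurs at stage $n$, the bounds on the norms of $Y_n,Y_{n+1},\dots$ still give $\|X_N-\theta\|\le Cq^n$. Since $q\ge\frac12$,
$$E\|X_N-\theta\|^2\le q^{2N}+C\sum_{n<N}q^{2n}16^{-(N-n)}\le Cq^{2N}.$$

Take the least $N$ that makes the right side at most $\epsilon^2$. By (3.3.3) the number of observations is at most
$$C\sum_{n<N}(N-n)\,kq^{-n}\ell(k,\delta_N)\le Ck\epsilon^{-1}\ell(k,\epsilon).$$
This is the upper bound in (2.7.2).

3.5. *Functions for the lower bounds.* Fix $\lambda>0$. For a vector $A=(A_S)$ indexed by the subsets of $\{1,\dots,k\}$, put $A(\xi)=\sum_SA_S\prod_{j\in S}\xi^{(j)}$ and

(1) $$h_A(x)=\lambda^{-1}E[A(\xi)\sin(\lambda\xi'x)]=\lambda^{-1}\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}A_S\prod_{j\in S}\sin\lambda x^{(j)}\prod_{j\notin S}\cos\lambda x^{(j)}.$$

Write $A=(g,w)$, where $g\in R^k$ lists the coefficients of the one-element sets and $w$ lists the others. The gradient of $h_A$ at $0$ is $g$.

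In each coordinate, differentiating $h_A$ amounts to shifting it by a quarter period and multiplying by $\lambda$. Hence, for any $\partial^\alpha$ of order $n$,

(2) $$\|\partial^\alpha h_A\|_\infty=\lambda^n\|h_A\|_\infty,\qquad\|h_A\|_\infty\le\lambda^{-1}E|A(\xi)|.$$

In particular, the Hessian of $h_A$ has norm at most $k\lambda^2\|h_A\|_\infty$. For $w=0$ there are better bounds. The Schwarz inequality and $E(y'\xi)^4\le3\|y\|^4$ give

(3) $$\|h_{(g,0)}\|_\infty\le\|g\|/\lambda,\qquad\|\text{Hessian of }h_{(g,0)}\|\le3^{1/2}\lambda\|g\|.$$

Let $Z$ be a standard normal vector of the same dimension as $w$, and let $\rho\ge0$. By (1), each value of $h_{(0,\rho Z)}$ is centered normal with variance at most $\rho^2/\lambda^2$. Take a grid with $7k$ equally spaced points per period in each coordinate. By (2), the supremum of $|h_A|$ is at most twice its maximum on the grid. The usual bound for the maximum of $(7k)^k$ normal variables then gives

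(4) $$E\|h_{(0,\rho Z)}\|_\infty\le C\rho\lambda^{-1}(k\log2k)^{1/2}.$$

3.6. *Lemma. There are absolute constants $\eta\in(0,\frac12)$ and $C_0$ with the following property. Let $\delta>0$, and suppose that either*

(a) *$p=1$ and $\rho=0$, or*

(b) *$1\le p\le k$ and $\rho=C_0\delta e^{p/2}$.*

*Suppose that a procedure with $t$ observations, applied to $h_{(g,\rho Z)}$, returns a $Y$ with*
$$P\{\|Y-g\|\le\delta k^{1/2}\}\ge1-\eta\qquad\text{whenever }\|g\|_\infty\le64\delta,$$
*the probability being taken over $Z$ as well. Then $t\ge\frac12\eta\lambda(kp)^{1/2}/\delta$.*

*Proof.* Let $\psi(A)$ be the state of the procedure before the final measurement when it is applied to $h_A$. The formula defining an observation makes sense for complex $A$ also. It makes $\psi$ an entire function with
$$\|\psi(A)\|\le\exp(t\|h_{\mathrm{Im}A}\|_\infty).$$
Let $\Pi_g$, with $0\le\Pi_g\le I$, be the measurement operator of the event $\|Y-g\|\le\delta k^{1/2}$. Put $Q_g(A)=\langle\psi(\bar A),\Pi_g\psi(A)\rangle$, the inner product being linear in its second argument. This function is entire, equals the probability of the event for real $A$, and satisfies

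(1) $$|Q_g(A)|\le\exp(2t\|h_{\mathrm{Im}A}\|_\infty).$$

Now let $g$ be uniform on $[-64\delta,64\delta]^k$ and $\sigma$ uniform on $\{-1,1\}^k$, with $g,\sigma,Z$ independent. Define
$$\Phi(\zeta)=E\,Q_g(g+\zeta\sigma,\rho Z).$$
By (1), $\Phi$ is an entire function of one variable. By hypothesis, $\Phi(0)\ge1-\eta$. We shall show that $\Phi$ is exponentially small on a real interval and cannot be very large on a disc.

First let $\zeta\in[2\delta,4\delta]$. Then $\Phi(\zeta)$ is the probability that $\|Y-\tilde g+\zeta\sigma\|\le\delta k^{1/2}$, where $\tilde g=g+\zeta\sigma$ and $Y$ is obtained from $h_{(\tilde g,\rho Z)}$. Compare the law of $(\tilde g,\sigma)$ with the law under which $\tilde g$ is uniform on $[-68\delta,68\delta]^k$ and independent of $\sigma$. The density ratio is at most $(68/64)^k\le e^{k/16}$.

Under the second law, $\sigma$ is independent of $Y-\tilde g$. Every coordinate with $\sigma^{(j)}(Y-\tilde g)^{(j)}\ge0$ contributes at least $4\delta^2$ to the squared norm, so the event permits at most $k/4$ such coordinates. By Hoeffding's inequality this has probability at most $e^{-k/8}$. Thus

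(2) $$0\le\Phi(\zeta)\le e^{-k/16},\qquad2\delta\le\zeta\le4\delta.$$

Next let $\zeta$ be complex with $|\zeta|\le4\delta$, and put $y=\mathrm{Im}\,\zeta$. We claim that

(3) $$\log|\Phi(\zeta)|\le8t\delta\lambda^{-1}(k/p)^{1/2}+8k/C_0^2.$$

In case (a) this follows from (1) and (3.5.3).

In case (b), fix $g$ and $\sigma$, put $\beta=(p/k)^{1/2}\le1$, and define a coefficient vector $B$ by
$$B(\xi)=\frac y\beta\prod_j(1+\beta\sigma^{(j)}\xi^{(j)}).$$
Then $B=(y\sigma,w)$ for a real vector $w$. The product is nonnegative and has mean $1$. Therefore (3.5.2) and Parseval's identity give
$$\|h_B\|_\infty\le\frac{4\delta}{\beta\lambda},\qquad\|w\|^2\le\frac{y^2}{\beta^2}(1+\beta^2)^k\le16\delta^2ke^p.$$
By (1), $Q_g$ is bounded wherever the imaginary part of its argument is bounded. We may thus shift the contour of the Gaussian integral:
$$E_Z\,Q_g(g+\zeta\sigma,\rho Z)=E_Z\Big[Q_g(g+\zeta\sigma,\rho Z+\mathrm iw)\exp\Big(\frac{\|w\|^2}{2\rho^2}-\frac{\mathrm iw'Z}\rho\Big)\Big].$$
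On the right, the argument of $Q_g$ has imaginary part $B$. The modulus is therefore at most $\exp\{2t\|h_B\|_\infty+\|w\|^2/(2\rho^2)\}$. Averaging over $g$ and $\sigma$ proves (3).

Consider the disc $|\zeta|<4\delta$ slit along $[2\delta,4\delta)$. The harmonic measure of the slit at $0$ is an absolute constant $\omega\in(0,1)$. By the two-constants theorem (Ransford (1995), Section 4.3), $\log|\Phi(0)|$ is at most $\omega$ times a bound for $\log|\Phi|$ on the slit, plus $1-\omega$ times a bound on the disc. Hence (2) and (3) give
$$-2\eta\le\log\Phi(0)\le-\omega k/16+8t\delta\lambda^{-1}(k/p)^{1/2}+8k/C_0^2.$$
Choose $\eta=\omega/128$ and $C_0^2=512/\omega$. Then $8t\delta\lambda^{-1}(k/p)^{1/2}\ge\omega k/32$, which is the assertion. ∎

3.7. *Completion of the proof.* Put
$$\nu=\frac{\log(1/\epsilon)}{6(1+\gamma)},\qquad\lambda=r\nu^\gamma.$$
For small $\epsilon_0$ we have $\nu\ge1$, and so

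(1) $$r\le\lambda\le re^{\gamma\nu},\qquad e^{(1+\gamma)\nu}=\epsilon^{-1/6}.$$

Since $\nu^n\le n!\,e^\nu$, relation (3.5.2) shows that $h=h_A$ satisfies the bounds (2.1.1), for mixed derivatives also, provided that

(2) $$e^{\gamma\nu}\|h\|_\infty\le K_2.$$

*The lower bound in (2.7.1).* This is the hybrid argument of Bennett et al. (1997), as used by Gilyén, Arunachalam and Wiebe (2019). Let $h_j=h_{(3\epsilon e_j,0)}$, where $e_j$ is the $j$th unit vector. These functions satisfy (2) for small $\epsilon$, and $\sum_jh_j(x)^2\le9\epsilon^2/\lambda^2$ by (3.5.1).

Let $\psi_0$ and $\psi_j$ be the final states for $f=0$ and $f=h_j$. Let $\phi_n$ be the state before the $n$th observation for $f=0$. Then $\|\psi_j-\psi_0\|\le\sum_{n\le t}\|(O_{h_j}-I)\phi_n\|$, and the Schwarz inequality gives
$$\sum_j\|\psi_j-\psi_0\|^2\le9t^2\epsilon^2/\lambda^2.$$
The sets of correct answers for $0$ and $h_j$ are disjoint, so $\|\psi_j-\psi_0\|\ge\frac13$. Hence $t\ge\lambda k^{1/2}/(9\epsilon)$.

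*Relation (2.7.3).* A fixed number of repetitions, followed by coordinatewise medians, reduces the failure probability of a procedure on $\mathcal G$ to $\eta/2$. Take $p=\min(k,\nu)$ and $\rho$ as in 3.6(b). For $\|g\|_\infty\le64\delta$ and $h=h_{(g,\rho Z)}$, relations (3.5.3) and (3.5.4) give

(3) $$E\|h\|_\infty\le C\lambda^{-1}e^{\nu/2}\delta(k\log2k)^{1/2}.$$

Let $\delta=\epsilon\le1/k$. Then $\delta(k\log2k)^{1/2}\le C\epsilon^{1/3}$, so the left side of (2) has expectation at most $C\epsilon^{1/6}$. For small $\epsilon_0$, (2) thus fails with probability at most $\eta/2$, and Lemma 3.6 applies. Since $\nu\ge L/C$ in this range, the lemma gives (2.7.3).

*The lower bounds for $T_2$.* Put
$$\kappa=\frac{K_0+K_3}2,\qquad\mu=\min\Big\{\frac{K_3-K_0}2,\frac\kappa{200}\Big\},\qquad\delta=2\kappa\epsilon\Big(\frac2{\eta k}\Big)^{1/2}.$$
Given $h=h_{(g,w)}$ with $\|g\|_\infty\le64\delta$, let $f(x)=\frac12\kappa\|x\|^2+h(x)$. An observation of $f$ is an observation of $h$ followed by a known unitary map.

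Call $h$ *admissible* if it satisfies (2) and its Hessian has norm at most $\mu$ everywhere. In that case the eigenvalues of $H$ lie in $[K_0,K_3]$, and the point of minimum of $f$ satisfies $\|\kappa\theta+g\|\le\mu\|\theta\|$. Consequently
$$\|\theta\|\le\frac{\|g\|}{\kappa-\mu}\le C\epsilon\le1,\qquad\|\kappa\theta+g\|\le\frac{\|g\|}{199}\le\tfrac12\delta k^{1/2},$$
and $f\in\mathcal C$. If $E\|X-\theta\|^2\le\epsilon^2$, Chebyshev's inequality shows that $Y=-\kappa X$ satisfies $\|Y-g\|\le\delta k^{1/2}$ with probability at least $1-\eta/2$.

For $w=0$, relations (3.5.3) and (1) show that $h$ is admissible when $\epsilon_0$ is small. Lemma 3.6(a) gives $t\ge\lambda k/(C\epsilon)$, which is the lower bound in (2.7.2).

If $\epsilon\le k^{-2}$, take $w=\rho Z$, with $p=\min(k,\nu)$ and $\rho$ as in 3.6(b). Now $k\delta(k\log2k)^{1/2}\le C\epsilon^{1/3}$, so (1) and (3) give
$$E\big[(e^{\gamma\nu}+k\lambda^2)\|h\|_\infty\big]\le C\epsilon^{1/6}.$$
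For small $\epsilon_0$, the function $h$ is therefore admissible with probability at least $1-\eta/2$. Lemma 3.6(b) gives $t\ge\lambda kp^{1/2}/(C\epsilon)$. Since again $\nu\ge L/C$, this is (2.7.4), and the theorem is proved.

*Relation (1.1).* Let $\gamma=1$ and put $\epsilon=\vartheta kt^{-1}\min(k,\log t)^{1/2}\log t$ with a fixed $\vartheta>0$. If $t/k^4$ is large enough, then $\epsilon\le\min(\epsilon_0,k^{-2})$ and $\frac12\log t\le L\le2\log t$. By the theorem, $T_2(k,\epsilon)$ lies between $t/(C\vartheta)$ and $Ct/\vartheta$. It is thus at most $t$ for a large constant $\vartheta$ and greater than $t$ for a small one. This proves (1.1). ∎

## REFERENCES

[1] Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* **48** 778–797.

[2] Bennett, C. H., Bernstein, E., Brassard, G. and Vazirani, U. (1997). Strengths and weaknesses of quantum computing. *SIAM J. Comput.* **26** 1510–1523.

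[3] Cao, H., Hu, J.-Q., Hu, M. and Wang, Q. (2026). Beyond classical minimax rates: quantum sampling in gradient-based simulation optimization. arXiv:2611.32004.

[4] Cornelissen, A. (2019). Quantum gradient estimation of Gevrey functions. arXiv:1909.13528.

[5] Fabian, V. (1968). On the choice of design in stochastic approximation methods. *Ann. Math. Statist.* **39** 457–465.

[6] Fabian, V. (1969). Stochastic approximation for smooth functions. *Ann. Math. Statist.* **40** 299–302.

[7] Gilyén, A., Arunachalam, S. and Wiebe, N. (2019). Optimizing quantum optimization algorithms via faster quantum gradient computation. *Proc. 30th ACM–SIAM Symp. Discrete Algorithms* 1425–1444.

[8] Higgins, B. L., Berry, D. W., Bartlett, S. D., Mitchell, M. W., Wiseman, H. M. and Pryde, G. J. (2009). Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.* **11** 073023.

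[9] Jordan, S. P. (2005). Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* **95** 050501.

[10] Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y. and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

[11] Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge Univ. Press.

[12] Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

[13] Zhang, Y. and Shao, C. (2024). Quantum spectral method for gradient and Hessian estimation. arXiv:2407.03833.
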